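# Antipodal Minimizers of the Spherical Sliced-Wasserstein Uniformity Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The spherical Sliced-Wasserstein distance (SSW) to the uniform measure is used to spread points over $S^{d-1}$. We ask which $N$-point configurations minimize it. For $N\le d+1$, the usual uniformity losses select the regular simplex. We show that SSW favors antipodal pairs instead. For $d\ge4$ and every even $N\le 2d$, the only minimizer is the cross-polytope of dimension $N/2$. For large odd $N<2d$, it is a pyramid over a cross-polytope. Beyond $2d$ points, we prove global optimality of every symmetrized real equiangular tight frame, the Kerdock configurations, the 24-cell, the root systems $E_6,E_7,E_8$ and the minimal vectors of the Leech lattice. Most of these lie outside the Cohn–Kumar theorem on the sphere. Finally, whenever $2d\le N=o(d^2)$, almost all points of a minimizer form nearly antipodal pairs. The main tool is a new optimality criterion for potentials whose odd Taylor tails exceed their even ones.

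## 1 Introduction

Many learning methods spread unit vectors over a sphere by penalizing their distance to the uniform measure. The standard penalty is the Gaussian energy of Wang & Isola (2020). Bonet et al. (2023) introduced SSW, which averages Wasserstein distances between projections on great circles, and used it as a replacement in autoencoders and self-supervised learning. Later work showed that SSW is a metric (Quellmalz et al., 2023; Kaetsu et al., 2026). Both penalties therefore have the same minimizer among all measures. It is natural to ask whether they also agree for a fixed number $N$ of points. To our knowledge, the finite minimizers of SSW have not been determined.

For classical energies, the reference result is that of Cohn & Kumar (2007). It shows that certain highly symmetric configurations minimize every energy whose potential is absolutely monotone in the inner product. If $N\le d+1$, the regular simplex is the only minimizer for any increasing, strictly convex potential, and this carries over to contrastive losses (Koromilas et al., 2024).

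Outside this list, the answer can depend on the potential. There is no universal optimum for $d+1<N<2d$ (Cohn & Kumar, 2007, Proposition 1.4), and the 24-cell loses for some Gaussian energies (Cohn et al., 2007). For the 24-cell and symmetrized equiangular frames, the general energy results compare with *antipodal* competitors only (Cohn & Kumar, 2007, Section 8; Borodachov et al., 2024). The sum of geodesic distances is known to favor antipodal sets, but it takes the same value on all of them (Bilyk et al., 2018).

**Contributions.** We compute the pair potential of SSW and find that it is not convex, so the results above do not apply. We then prove a criterion (Proposition 2) under which antipodal designs are optimal among *all* configurations, with design strength two less than Cohn and Kumar require. For $d\ge 4$, we deduce:

- the minimizers of SSW for all even and all large odd $N\le2d$ (Theorem 1);
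- the minimizers for several infinite families with $N>2d$ (Theorem 2);
- approximate pairing for all $2d\le N=o(d^2)$ (Theorem 3).

## 2 Background

Throughout, $d\ge3$ and $\nu$ is the uniform measure on $S^{d-1}$. A configuration is a tuple $X=(x_1,\dots,x_N)$ of unit vectors, and $t_{ij}=\langle x_i,x_j\rangle$. Sums over $i,j$ run over ordered pairs. Uniqueness is meant up to isometries and relabeling. The letter $C$ and the $O(\cdot)$ notation involve only absolute constants.

### 2.1 The SSW uniformity loss

Let $U$ be a uniformly random $d\times2$ matrix with orthonormal columns, and let $P^U(x)=U^Tx/\|U^Tx\|$. The loss is
$$\mathcal L(X)=SSW_2^2\Big(\frac1N\sum_i\delta_{x_i},\nu\Big)=\mathbb E_U\,W_2^2\Big(\frac1N\sum_i\delta_{P^U(x_i)},\mathrm{Unif}(S^1)\Big),$$
where the circle has length $1$. For $z_1,\dots,z_N\in[0,1)$, symmetrizing the formula of Bonet et al. (2023, Proposition 1) gives
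$$W_2^2\Big(\frac1N\sum_i\delta_{z_i},\mathrm{Unif}(S^1)\Big)=\frac1{2N^2}\sum_{i,j}\Big(\frac12-|z_i-z_j|\Big)^2-\frac1{24}.\tag{1}$$
Up to normalization, this is the statistic of Watson (1961); see also Graham (2020).

### 2.2 Energies and designs

For $g:[-1,1]\to\mathbb R$, put $\mathcal E_g(X)=\sum_{i,j}g(t_{ij})$. Let $\omega$ be the law of $\langle x,y\rangle$ for independent $x,y\sim\nu$, and let $G_k$ be its monic orthogonal (Gegenbauer) polynomials. A polynomial is *positive definite* (p.d.) if it is a nonnegative combination of the $G_k$. We use the following standard facts (Schoenberg, 1942; Delsarte et al., 1977).

- Products of p.d. polynomials are p.d. A polynomial that is p.d. on a larger sphere is p.d. on $S^{d-1}$.
- $\mathcal E_{G_k}(X)\ge0$ for all $k$. One calls $X$ a *$\tau$-design* if equality holds for $1\le k\le\tau$.

A configuration is *antipodal* if $X=-X$. In that case $\mathcal E_g(X)=0$ for every odd $g$.

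## 3 Optimal configurations for SSW

We first identify the potential, then state the criterion and its consequences. Proofs are in Appendix A.

### 3.1 The pair potential

By (1), $\mathcal L$ is a pair energy. Integrating out the slices in this way is familiar for linear projections (García-Portugués et al., 2023; Nicollier et al., 2026). We need the exact potential for great circles.

**Proposition 1.** *Let $B=1-W^2$, where $W$ is a coordinate of a uniform point of $S^{d-2}$. Then $8\pi^2\mathcal L(X)=N^{-2}\mathcal E_f(X)-\pi^2/3$, where*
$$f(t)=\arccos^2(-t)+\frac{\pi^2}{12}-\frac12\,\mathbb E\,\mathrm{Li}_2\big(1-B(1-t^2)\big).\tag{2}$$
*For $d=3$, this equals $\arccos^2(-t)+\log\frac{1-t}2\log\frac{1+t}2$.*

The limit $d\to\infty$, where $B=1$, matches the variance formula for Gaussian phase differences in radar interferometry (Tough et al., 1995).

Near $t=-1$, $f(t)$ is of order $(1+t)\log\frac1{1+t}$, so $f$ is not convex. The effect is visible in a simple comparison. In a simplex with many vertices, the interaction of one point with the others is about $(N-1)f(0)-f'(0)$. In a cross-polytope it is $(N-1)f(0)-f(0)$. Here $f'(0)=\pi$, while $f(0)\to\pi^2/3>\pi$ as $d\to\infty$, so the cross-polytope has lower energy.

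The next lemma extends the inequality $f(0)>f'(0)$ to all orders. For a series $\sum a_kt^k$ with summable coefficients, define
$$T_j=\sum_{i\ge j}(a_{2i+1}-a_{2i}).$$

**Lemma 1.** *We have $f(t)=\sum_ka_kt^k$ on $[-1,1]$ with all $a_k>0$, and $a_1=\pi$, $a_2\ge\frac12$, $a_3=\frac\pi6$, $a_4\ge\frac5{24}$. Moreover:*

1. *If $d\ge4$, then $T_2>0.029$ and $T_j>0$ for all $j\ge2$.*
2. *$T_1=a_0-\pi<0.15$. It exceeds $-0.061$ for $d=4$, $-0.018$ for $d=5$, and $0.02$ for $d\ge6$.*

### 3.2 A criterion for antipodal optimality

We say that an antipodal set has *type $m$* if exactly $m\ge1$ numbers in $(-1,1)$ occur as its inner products and it is a $(2m-1)$-design. Such sets were studied by Bannai & Bannai (2009). To be sharp in the sense of Cohn and Kumar, the set would have to be a $(2m+1)$-design.

**Proposition 2.** *Let $g(t)=\sum_ka_kt^k$ have positive, summable coefficients with $T_j>0$ for all $j\ge m$. Let $X$ be an antipodal set of type $m$ with $N$ points, and let $A$ be its set of inner products in $(-1,1)$. Then $X$ minimizes $\mathcal E_g$ among all $N$-point configurations. The minimizers are exactly the antipodal $(2m-1)$-designs of $N$ distinct points with inner products in $A\cup\{\pm1\}$.*

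The proof uses the linear programming method of Yudin (1993) and Cohn & Kumar (2007). The new step concerns the contact at $t=-1$. Interpolating there would add an even term of degree $2m$, which $X$ need not integrate exactly. We use odd terms of higher degree instead, since these vanish on antipodal sets. The tail condition lets us choose them positive definite while staying below $g$.

### 3.3 At most $2d$ points

Let $e_1,\dots,e_d$ be an orthonormal basis.

**Theorem 1.** *Let $d\ge4$.*

1. *If $N=2n\le2d$, the unique minimizer of $\mathcal L$ is the cross-polytope $\{\pm e_1,\dots,\pm e_n\}$.*
2. *There is an absolute constant $N_0$ such that, if $N_0\le N=2n+1<2d$, the unique minimizer is a pyramid*
$$\{e_{n+1}\}\cup\{\pm\sqrt{1-\alpha^2}\,e_i-\alpha e_{n+1}:1\le i\le n\}.\tag{3}$$
*Here $\alpha=\alpha(N,d)$ satisfies $N\alpha\to1$ as $N\to\infty$, uniformly in $d$.*

In particular, for $d\ge4$ and even $N\ge4$, the regular simplex is never optimal. The minimizer spans only $N/2$ dimensions, however many are available.

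### 3.4 More than $2d$ points

Propositions 1 and 2 and Lemma 1 immediately give the following.

**Theorem 2.** *Let $d\ge4$. Every antipodal set of type $m\ge2$ minimizes $\mathcal L$ among all configurations of the same size. The minimizers are those described in Proposition 2.*

Table 1 lists classical examples (Delsarte et al., 1977; Calderbank et al., 1997; Cohn & Kumar, 2007).

| Configuration | $m$ | $(d,N)$ | Covered by Cohn–Kumar on the sphere |
|---|---|---|---|
| Simplex together with its negative | 2 | $(d,2d+2)$ | no |
| $\pm$ a real equiangular tight frame of $n>d$ vectors | 2 | $(d,2n)$ | only if $2n=d(d+1)$ |
| 24-cell, roots of $E_6$ and $E_7$ | 3 | $(4,24)$, $(6,72)$, $(7,126)$ | no |
| Kerdock configurations, $d=4^k$ | 3 | $(d,d^2+2d)$ | no |
| Roots of $E_8$ | 3 | $(8,240)$ | yes |
| Leech minimal vectors | 5 | $(24,196560)$ | yes |

*Table 1: Global minimizers of SSW for $d\ge4$. The last column refers to absolutely monotone potentials, a class that excludes $f$.*

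For general $N$ there may be no such design, but the pairing persists.

**Theorem 3.** *Let $d\ge4$ and $N\ge2d$. In any minimizer of $\mathcal L$, all but at most $CN^2/d^2$ points can be grouped into disjoint pairs $\{x,x'\}$ with*
$$\sum_{\text{pairs}}\|x+x'\|^2\le CN^2/d^2.$$
*If $d\to\infty$ and $N=o(d^2)$, then $N\min\mathcal L\to\frac1{24}-\frac1{8\pi^2}$.*

For comparison, independent uniform points give $N\,\mathbb E\mathcal L=\frac1{12}$.

### 3.5 The sphere $S^2$

The assumption $d\ge4$ in Theorem 1 cannot be dropped.

**Proposition 3.** *On $S^2$, the octahedron and the icosahedron are the unique minimizers of $\mathcal L$ for $N=6$ and $N=12$. For $N=4$, the square is not a minimizer.*

## 4 Conclusion and discussion

SSW and the Gaussian energy have the same ideal distribution, but they arrange finitely many points differently. The difference survives the usual stochastic approximations. With random slices and uniformly drawn minibatches of a fixed size of at least two, the expected loss is an increasing affine function of $\mathcal E_f$, so it has the same minimizers. Our results concern freely moving points, and do not account for an alignment term or the constraints of an encoder.

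We have not determined the minimizers for small odd $N$, and $N_0$ is not explicit. We also do not know whether the pairing in Theorem 3 is exact for all even $N=o(d^2)$.

## A Proofs

### A.1 Proof of Proposition 1

Let $x,y$ make an angle $\theta$, put $t=\cos\theta$, and let $\varphi\in[0,\pi]$ be the angle between $P^U(x)$ and $P^U(y)$. By (1), the energy formula holds with $f(t)=\mathbb E(\pi-\varphi)^2$. In particular $f(1)=\pi^2$, $f(-1)=0$ and $\int f\,d\omega=\pi^2/3$. Assume from now on that $0<\theta<\pi$.

**Reduction to singular values.** The restriction of $U^T$ to $\mathrm{span}(x,y)$ has a law invariant under rotations of that plane. Let $\sigma_1\ge\sigma_2>0$ be its singular values, and define $b>0$ by $\tanh(b/2)=\sigma_2/\sigma_1$. Given $b$, the map is a uniform rotation, followed by $z\mapsto z+e^{-b}\bar z$, followed by a similarity. The middle map sends the angle $\beta$ to
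$$\Phi(\beta)=\beta+\operatorname{Im}\log(1+e^{-b-2i\beta})=\beta+\sum_{k\ge1}\frac{(-1)^ke^{-kb}}k\sin2k\beta .$$
The function $\Phi$ is increasing and $\Phi(\beta+\pi)=\Phi(\beta)+\pi$. Hence $\varphi$ has the law of $\Phi(\beta+\theta)-\Phi(\beta)$ with $\beta$ uniform. By Parseval's identity,
$$f(t)=(\pi-\theta)^2+V(t),\qquad V(t)=\mathbb E\sum_{k\ge1}\frac{e^{-2kb}}{k^2}(1-\cos2k\theta).$$

For $\eta\ge0$, write $s=\cosh\eta$, $w=s^2-1$ and $\rho=\mathbb E(\eta-b)_+$. We have
$$\frac{e^{-2kb}}{k^2}=4\int_0^\infty(\eta-b)_+e^{-2k\eta}\,d\eta,\qquad 1+2\sum_{k\ge1}e^{-2k\eta}\cos2k\theta=\frac{\sinh2\eta}{2(s^2-t^2)}.$$
Since $dw=\sinh2\eta\,d\eta$, Tonelli's theorem gives
$$V(t)=\int_0^\infty\rho\,\Big(\frac1w-\frac1{w+1-t^2}\Big)dw.\tag{4}$$

**The law of $b$.** For $d\ge4$, a $2\times2$ block $M$ of a Haar orthogonal matrix has density proportional to $\det(I-M^TM)^{(d-5)/2}$ (Eaton, 1989, Chapter 7). Passing to singular values contributes the factor $\sigma_1^2-\sigma_2^2$. This is also the Jacobian of $\xi=\sigma_1\sigma_2$, $\zeta=(\sigma_1^2+\sigma_2^2)/2$. So $(\xi,\zeta)$ has density proportional to $(1-2\zeta+\xi^2)^{(d-5)/2}$ on $0<\xi<1$, $\xi<\zeta<(1+\xi^2)/2$. As $\tanh b=\xi/\zeta$,
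$$\mathbb P(b\le\eta)=(d-2)\int_0^{\tanh(\eta/2)}(1-2\xi\coth\eta+\xi^2)^{(d-3)/2}\,d\xi,$$
where the constant is found by letting $\eta\to\infty$. The formula also holds for $d=3$. In that case $\sigma_1=1$, and $\sigma_2$ is the absolute cosine between the normals of the two planes, which is uniform on $[0,1]$.

Put $c=(d-2)/2$ and substitute $y=1-2\xi\coth\eta+\xi^2$. Euler's integral and Euler's transformation give
$$\begin{aligned}\frac{d\rho}{ds}=\frac{\mathbb P(b\le\eta)}{\sinh\eta}&=c\int_0^1\frac{y^{c-1/2}\,dy}{\sqrt{1+yw}}=\frac{c}{c+\frac12}\,{}_2F_1\big(\tfrac12,c+\tfrac12;c+\tfrac32;-w\big)\\&=\frac{cs}{c+\frac12}\,{}_2F_1\big(1,c+1;c+\tfrac32;-w\big)=\mathbb E\frac{sB}{1+Bw},\end{aligned}$$
since $B\sim\mathrm{Beta}(c,\frac12)$. Therefore
$$\rho=\tfrac12\mathbb E\log(1+Bw).\tag{5}$$

**Conclusion.** By (4) and (5), $V(t)=\frac12\mathbb E\Psi(B(1-t^2))$, where $\Psi(y)=\int_0^\infty\frac{\log(1+yw)}{w(1+w)}dw$. We have $\Psi(0)=0$ and $\Psi'(y)=-\log y/(1-y)$. Thus $\Psi(y)=\pi^2/6-\mathrm{Li}_2(1-y)$, which proves (2).

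For $d=3$, $d\rho/ds=1/(1+s)$. Differentiating (4) and integrating by parts gives
$$V'(t)=\int_1^\infty\Big(\frac1{s+t}-\frac1{s-t}\Big)\frac{ds}{1+s}=\frac{\log\frac{1-t}2}{1+t}-\frac{\log\frac{1+t}2}{1-t}.$$
Together with $V(1)=0$, this gives the stated product. ∎

### A.2 Proof of Lemma 1

**Coefficients.** The derivative of $\arccos^2(-t)$ is $2\int_0^\infty(\cosh\eta-t)^{-1}d\eta$. Expanding this and (4), we get, for $k\ge1$,
$$a_k=\int_1^\infty\big(2\eta-\rho-(-1)^k\rho\big)s^{-k-1}\,ds.\tag{6}$$
These numbers are positive because $\eta-\rho=\mathbb E\min(\eta,b)>0$. They are summable because $f$ is bounded. The odd part of $f$ is $\pi\arcsin t$, which gives $a_1$ and $a_3$.

The variable $B\le1$ increases stochastically with $d$. By (5) and (6), each $a_{2i}$ with $i\ge1$ decreases with $d$ to its value for $B=1$. This gives $a_2\ge1-\frac12$ and $a_4\ge\frac13-\frac18$. It also shows that each $T_j$, $j\ge1$, increases with $d$.

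**Part 2.** From $f(-1)=0$ we get $T_1=a_0-\pi=\pi^2/3-\pi-\frac12\mathbb E\,\mathrm{Li}_2(W^2)<0.15$. The bound $\mathrm{Li}_2(x)\le x+(\pi^2/6-1)x^2$ on $[0,1]$ yields
$$T_1\ge\frac{\pi^2}3-\pi-\frac1{2(d-1)}-\frac{3(\pi^2/6-1)}{2(d^2-1)},$$
which settles $d\ge5$. For $d=4$, $|W|$ is uniform on $[0,1]$, and (2) gives
$$a_0=\frac{\pi^2}4+\sum_{k\ge1}\frac1{k(2k+1)}=\frac{\pi^2}4+2-2\log2,\qquad a_2=1+\frac12\mathbb E\frac{B\log B}{1-B}=2-2\log2.$$
Hence $T_1=-0.0604\ldots$

**Part 1.** By monotonicity we may take $d=4$. Then
$$T_2=T_1+a_2-a_3=\frac{\pi^2}4+4-4\log2-\frac{7\pi}6=0.0296\ldots$$
By (6),
$$T_j=2\int_1^\infty\frac{\Delta(s)\,s^{-2j}}{s^2-1}\,ds,\qquad\Delta=\eta-s(\eta-\rho).$$
For $d=4$, (5) reads $\rho=\eta\coth\eta-1$, so
$$4e^{2\eta}\sinh\eta\;\Delta=2\eta(e^{3\eta}+e^{2\eta}-e^\eta+1)-e^{4\eta}+1=\sum_{n\ge3}\big(2n(3^{n-1}+2^{n-1}-1)-4^n\big)\frac{\eta^n}{n!}.$$
The coefficients for $n=3,4$ are positive. The others are negative, since $2n(3^{n-1}+2^{n-1})/4^n$ is below $1$ at $n=5$ and decreases afterwards. The series divided by $\eta^4$ therefore decreases from $+\infty$ to $-\infty$. So $\Delta$ is positive before some $s_0$ and negative after it. It follows that $T_j\ge s_0^{-2(j-2)}T_2>0$ for $j\ge2$. ∎

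### A.3 Proof of Proposition 2

The first lemma builds the lower bound.

**Lemma 2.** *Let $g$ and $m$ be as in Proposition 2. Let $q$ be a polynomial with $q(t)^2=\prod_{j=1}^m(t^2-z_j)$, where $0\le z_1\le\dots\le z_m<1$. Then $g=H+\Lambda+R$ on $[-1,1]$, with the following properties.*

1. *$H$ is the sum of $\sum_{k<2m}a_kt^k$ and a nonnegative combination of the polynomials $t^e\prod_{j\le l}(t^2-z_j)$, where $e\in\{0,1\}$ and $0\le l<m$.*
2. *$\Lambda=q^2\ell$, where $\ell\ne0$ is an odd polynomial with nonnegative coefficients.*
3. *$R(-1)=0$, $R$ vanishes at the roots of $q$, and $R(t)\ge a_{2m}\,q(t)^2\min(1,1+t)$.*

*If $q=t^m$, then $H=\sum_{k<2m}a_kt^k$, $\ell(1)=T_m$ and $R(t)\le g(1)t^{2m}$.*

*Proof.* Let $h_j$ be the complete homogeneous symmetric polynomial of degree $j$, with $h_j=0$ for $j<0$. Newton's interpolation formula reads
$$z^i=\sum_{l<m}h_{i-l}(z_1,\dots,z_{l+1})\prod_{j\le l}(z-z_j)+h_{i-m}(z_1,\dots,z_m,z)\prod_{j\le m}(z-z_j).$$
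Apply it with $z=t^2$ to each monomial $t^{2i+e}$ of $g$. This gives $g=H+q^2K$, with $H$ as in 1 and
$$K(t)=\sum_{k\ge0}\kappa_kt^k,\qquad\kappa_k=\sum_{j\ge0}h_j(z_1,\dots,z_m)\,a_{k+2m+2j}.\tag{7}$$
All series converge absolutely because $z_m<1$. The tails of $K$ are positive:
$$\tau_l:=\sum_{i\ge l}(\kappa_{2i+1}-\kappa_{2i})=\sum_{j\ge0}h_j(z_1,\dots,z_m)\,T_{l+m+j}>0.$$

Remove a total mass $\tau_0$ from $\kappa_1,\kappa_3,\dots$, exhausting the lowest degrees first. Only finitely many coefficients are affected, since $\tau_0<\sum_i\kappa_{2i+1}$. Let $\ell$ be the odd polynomial removed, and let $\kappa'_i\ge0$ be what remains of $\kappa_{2i+1}$. For every $l$,
$$\sum_{i\ge l}\kappa'_i=\min\Big(\sum_{i\ge l}\kappa_{2i+1},\ \sum_{i\ge0}\kappa_{2i}\Big)\ge\sum_{i\ge l}\kappa_{2i},$$
with equality for $l=0$. Since $t^{2i}$ is nonincreasing in $i$, summation by parts gives
$$0\le\sum_i\kappa'_it^{2i}\le\sum_i\kappa_{2i}t^{2i},$$
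with equality on the right at $t=\pm1$. Hence
$$K(t)-\ell(t)=\sum_i\kappa_{2i}t^{2i}+t\sum_i\kappa'_it^{2i}$$
vanishes at $-1$ and is at least $\kappa_0\min(1,1+t)$. As $\kappa_0\ge a_{2m}$, we may take $R=q^2(K-\ell)$. If $q=t^m$, then $\kappa_k=a_{k+2m}$, and the last claims follow. ∎

For $g=f$, equations (6) and (7) and the identity $\sum_jh_j(z_1,\dots,z_m)s^{-2m-2j}=q(s)^{-2}$ also give
$$K(t)=\int_1^\infty\Big(\frac{2\eta-\rho}{s-t}-\frac{\rho}{s+t}\Big)\frac{ds}{q(s)^2}.\tag{8}$$
So in that case $K$ is strictly increasing. Neither this fact nor the identity $f=H+q^2K$ uses the tail condition.

The second lemma adapts the partial-product argument of Cohn & Kumar (2007). We use their Theorem 3.1, which is the following. Let $P_0,P_1,\dots$ be the monic orthogonal polynomials of a positive measure, let $\gamma\in\mathbb R$, and let $r_1<\dots<r_n$ be the roots of $P_n+\gamma P_{n-1}$. Then, for $k<n$, $\prod_{i\le k}(z-r_i)$ is a nonnegative combination of $P_0,\dots,P_k$.

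**Lemma 3.** *Let $X$ and $A$ be as in Proposition 2, and let $z_1\le\dots\le z_m$ be the squares of the elements of $A$. Then $\prod_{j\le l}(t^2-z_j)$ is p.d. for $0\le l\le m$.*

*Proof.* Write $m=2n+e$ with $e\in\{0,1\}$. Since $A=-A$,
$$q(t):=\prod_{a\in A}(t-a)=t^e\prod_{i=1}^n(t^2-r_i),\qquad0<r_1<\dots<r_n.$$
Let $q_k=t^e\prod_{i\le k}(t^2-r_i)$. Each nonempty product in the statement has the form $q_kq_{k'}$. It therefore suffices to show that $q_0,\dots,q_n$ are p.d. This is clear for $m=1$, so let $m\ge2$.

Let $p_k$ be the monic orthogonal polynomials of $(1-t^2)\,d\omega$. They are the Gegenbauer polynomials of $S^{d+1}$, hence p.d. For any polynomial $p$, the product $(1-t^2)qp$ vanishes at every $t_{ij}$. By the design property, its integral against $\omega$ is zero when $\deg p\le m-3$. By parity, $q=p_m+\gamma p_{m-2}$ for some $\gamma$.

Next take $P=(1-t^2)qp_{m-2}$, which has degree $2m$ and leading coefficient $-1$. Then
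$$0=\mathcal E_P(X)=N^2\gamma\int(1-t^2)p_{m-2}^2\,d\omega-\mathcal E_{G_{2m}}(X).$$
Thus $\gamma\ge0$, and $q_n=q$ is p.d.

Finally, write $p_{2k+e}(t)=t^eP_k(t^2)$. The $P_k$ are the monic orthogonal polynomials of the image of $t^{2e}(1-t^2)\,d\omega$ under $t\mapsto t^2$. The $r_i$ are the roots of $P_n+\gamma P_{n-1}$. The quoted theorem now shows that $q_k$ is p.d. for $k<n$. ∎

*Proof of Proposition 2.* Apply Lemma 2 with $q=\prod_{a\in A}(t-a)$. By Lemma 3, $H$ and $\Lambda$ are p.d. The coefficients of $G_1,\dots,G_{2m-1}$ in $H$ are positive because the $a_k$ are. For any $N$-point configuration $Y$, with inner products $t_{ij}$,
$$\mathcal E_g(Y)=\mathcal E_H(Y)+\mathcal E_\Lambda(Y)+NR(1)+\sum_{i\ne j}R(t_{ij})\ge N^2\int H\,d\omega+NR(1).\tag{9}$$
Equality holds exactly when three conditions are met: $Y$ is a $(2m-1)$-design, $t_{ij}\in A\cup\{-1\}$ for $i\ne j$, and $\mathcal E_\Lambda(Y)=0$. Under the second condition, the points are distinct and
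$$\mathcal E_\Lambda(Y)=\Lambda(1)\big(N-\#\{(i,j):t_{ij}=-1\}\big).$$
Since $\Lambda(1)>0$, the third condition then says that $Y$ is antipodal. The set $X$ satisfies all three. ∎

### A.4 Proof of Theorem 1 for even $N$

The case $N=2$ is clear, since $f\ge0$ vanishes only at $-1$. For $N\ge4$, the cross-polytope has type $1$. If $T_1>0$, Proposition 2 applies and we are done.

It remains to treat $\varepsilon:=-T_1\ge0$, which forces $d\in\{4,5\}$. Put $r(t)=f(t)-a_0-\pi t$ and $S=\sum_ix_i$. In every dimension, minimizing $\mathcal L$ amounts to minimizing
$$J(X)=\pi\|S\|^2+\sum_{i\ne j}r(t_{ij}).\tag{10}$$
The cross-polytope has $J=N\varepsilon$.

For $t\ge0$ we have $r(t)\ge a_2t^2$. For $u\in[0,1]$, Lemma 2 with $q=t^2$ gives
$$r(-u)\ge a_2u^2-(a_3+T_2)u^3,\qquad\text{where }a_3+T_2=a_2-\varepsilon>\pi/6.$$
This has three consequences.

- **(a)** $r(t)\ge\varepsilon t^2$ on $[-1,1]$, with equality only at $0$ and $-1$.
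- **(b)** For $0.41\le u<1$, $r(-u)-\varepsilon\ge(1-u)\big(\frac\pi6u^2-\varepsilon(1+u)\big)>0$.
- **(c)** For $t\ge-0.41$, $r(t)\ge\beta t^2$ with $\beta=0.59a_2$. Here $\beta>0.36$ if $d=4$, and $\beta>0.29$ if $d=5$.

Suppose $N=2d$. The Gram matrix has rank at most $d$, so $\sum_{i\ne j}t_{ij}^2\ge N^2/d-N=N$. By (a), $J\ge N\varepsilon$. Equality forces $S=0$ and $t_{ij}\in\{0,-1\}$ for $i\ne j$, so $X$ is the cross-polytope.

Suppose $N\le2d-2$. Since $\|S\|^2\ge\langle S,x_i\rangle^2$, we have $J\ge\sum_iJ_i$, where
$$J_i=\frac\pi N\Big(1+\sum_{j\ne i}t_{ij}\Big)^2+\sum_{j\ne i}r(t_{ij}).$$
Fix $i$. If $t_{ij}\ge-0.41$ for all $j$, then (c) and the Cauchy–Schwarz inequality give
$$J_i\ge\Big(\frac N\pi+\frac{N-1}\beta\Big)^{-1}.$$
This exceeds $0.063$ for $d=4$ and $0.037$ for $d=5$, hence it exceeds $\varepsilon$. Otherwise, (a) and (b) give $J_i\ge\varepsilon$. Equality then requires that one $t_{ij}$, $j\ne i$, equals $-1$ and the others vanish. So again $J\ge N\varepsilon$, with equality only for the cross-polytope. ∎

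### A.5 Proof of Theorem 1 for odd $N$

Call an ordered pair $(i,j)$, $i\ne j$, *opposite* if $t_{ij}<-\sqrt3/2$, and *close* if $t_{ij}>1/2$. Choose a maximal matching in the graph of opposite pairs. Let $\mathcal M$ be its set of ordered pairs, so that $|\mathcal M|$ is the number of matched points.

**Lemma 4.** *The number of opposite pairs outside $\mathcal M$ is at most the number of close pairs.*

*Proof.* Two distinct neighbors of a vertex form a close pair, since both lie at angle less than $\pi/6$ from its antipode. Write $i'$ for the partner of a matched index $i$. Send an opposite pair $(i,j)\notin\mathcal M$ to $(i',j)$ if $i$ is matched. Otherwise $j$ is matched, by maximality, and we send the pair to $(i,j')$. Each rule is injective and produces close pairs. Their images are disjoint, because the first index is matched in one case and unmatched in the other. ∎

Let $N=2n+1$ be large. Then $d\ge6$ and $\lambda:=T_1\in(0.02,0.15)$. We keep $r$, $S$ and $J$ from (10). All estimates below are uniform in $d$.

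**The cost of bending a pair.** Put $\psi(\alpha)=r(2\alpha^2-1)+\lambda$. With $y=4\alpha^2(1-\alpha^2)$ and $\Psi$ as in A.1,
$$\psi(\alpha)=4\arcsin^2\alpha-2\pi\alpha^2+\tfrac12\mathbb E\Psi(By).$$
Near $0$, the functions $x\Psi''(x)$ and $(y')^2/y$ are bounded. Therefore $\psi''=\frac12y''\,\mathbb E[B\Psi'(By)]+O(1)$. Since $\mathbb EB\ge\frac12$, it follows that for small $\alpha>0$,
$$C^{-1}\log(1/\alpha)\le\psi''(\alpha)\le C\log(1/\alpha),\qquad\psi(0)=\psi'(0)=0.\tag{11}$$
Also $r(t)=O(t^2)$. The pyramid (3) with $\alpha=1/(2n)$ has $S=0$, so
$$\min J\le-2n\lambda+2n\psi(\alpha)+4n\,r(-\alpha)+4n(n-1)\,r(\alpha^2)=-2n\lambda+O\Big(\frac{\log N}N\Big).\tag{12}$$

**Global structure.** Write $r(t)=t^2K(t)$, where $K$ is increasing by (8). We have three bounds.

- For $t\ge-\sqrt3/2$, $r(t)\ge0.03t^2$. Indeed, comparison with $B=1$ gives
$$r(-\sqrt3/2)\ge\tfrac{\sqrt3}2\pi-\tfrac29\pi^2-\tfrac12\mathrm{Li}_2(\tfrac34)>0.027,$$
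using $\mathrm{Li}_2(\frac34)<1$.
- For $t>1/2$, $r(t)\ge0.76t^2\ge\lambda+0.16t^2$, since $a_2+a_3/2>0.76$.
- For $t<-\sqrt3/2$, $r(t)\ge-\lambda+\frac38(1+t)$, by Lemma 2 with $q=t$.

By Lemma 4, the terms $+\lambda$ from close pairs absorb the terms $-\lambda$ from opposite pairs outside $\mathcal M$. The same lemma bounds the sum of $t_{ij}^2$ over the latter pairs by four times its sum over close pairs. Hence
$$J\ge\pi\|S\|^2-\lambda|\mathcal M|+0.03\Big(\sum_{\mathcal M}(1+t_{ij})+\sum_{i\ne j,\ (i,j)\notin\mathcal M}t_{ij}^2\Big).\tag{13}$$
Let $X$ be a minimizer. As $|\mathcal M|\le2n$, comparing (12) and (13) gives $|\mathcal M|=2n$ for large $N$. It also shows that $\|S\|^2$ and both sums in (13) are $O(\log N/N)$.

**Local convexity.** Write $X$ as an unmatched point $x_0$ and pairs $v_i\pm w_i$, $1\le i\le n$, with $v_i\perp w_i$. The inner product within a pair is $2\|v_i\|^2-1$, so $\sum_i\|v_i\|^2\to0$. All other inner products between distinct points also tend to $0$.

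Since $a_2\ge\frac12$ and $\sum a_k=\pi^2$, the function $r$ is strictly convex on a fixed neighborhood of $0$. Jensen's inequality gives $J(X)\ge F(v)$, where
$$F(v)=\pi\Big\|x_0+2\sum_iv_i\Big\|^2-2n\lambda+2\sum_i\psi(\|v_i\|)+4\sum_ir(\langle v_i,x_0\rangle)+4\sum_{i\ne j}r(\langle v_i,v_j\rangle).$$
Equality requires $w_i\perp x_0$ and $w_i\perp w_j$ for $i\ne j$.

We claim that $F$ is strictly convex on the ball $\sum_i\|v_i\|^2\le\delta^2$, for a small absolute $\delta$. The first and fourth terms are convex. In a direction $(u_i)$, the second derivative of the last term is at least
$$8\sum_{i\ne j}r'(\langle v_i,v_j\rangle)\langle u_i,u_j\rangle\ge-C\Big(\sum_i\|v_i\|\|u_i\|\Big)^2\ge-C\sum_i\|u_i\|^2.$$
By (11), $\psi(\alpha)-C\alpha^2$ is convex and nondecreasing on $[0,\delta]$ if $\delta$ is small. This proves the claim.

Thus $F$ has a unique minimizer on the ball. Both $F$ and the ball are invariant under permutations of the $v_i$ and under isometries fixing $x_0$. The minimizer therefore has the form $v_1=\dots=v_n=-\alpha x_0$.

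The pyramid (3) with this $\alpha$ exists because $n+1\le d$, and it has $J=\min F$. So $X$ must have $v_i=-\alpha x_0$ and equality in Jensen's inequality. Hence $X$ is that pyramid. Finally, $(1-2n\alpha)^2=\|S\|^2\to0$, which gives $N\alpha\to1$. ∎

### A.6 Proof of Theorem 3

Apply Lemma 2 to $f$ with $q=t^2$, and define the excess energy
$$D(X)=\mathcal E_f(X)-N^2(a_0+a_2/d)-NR(1).$$
Since $\sum_{i,j}t_{ij}^2\ge N^2/d$ and powers of $t$ are p.d.,
$$D(X)\ge\mathcal E_\Lambda(X)+\sum_{i\ne j}R(t_{ij}),\tag{14}$$
and both terms on the right are nonnegative.

**A competitor.** We show that $\min D\le CN^2/d^2$. First let $N=2n$. If $n=d$, the cross-polytope has $D=0$.

If $n>d$, choose a uniformly random subset $I\subset\{1,\dots,\lfloor(n-1)/2\rfloor\}$ of size $\lfloor d/2\rfloor$. For $1\le i\le n$, let $u_i$ have coordinates $\sqrt{2/d}\cos(2\pi ki/n)$ and $\sqrt{2/d}\sin(2\pi ki/n)$ for $k\in I$, and one more coordinate $1/\sqrt d$ if $d$ is odd. These are unit vectors with $\sum_iu_iu_i^T=(n/d)\,\mathrm{Id}$.

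For $i\ne j$, the number $d\langle u_i,u_j\rangle$ differs by at most $1$ from $2\sum_{k\in I}\cos(2\pi k(i-j)/n)$, whose mean has modulus at most $2$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963, Section 6) gives $\mathbb E\langle u_i,u_j\rangle^4\le C/d^2$. For $X=\{\pm u_i\}$ we have $D=\sum_{i\ne j}R(t_{ij})$. As $R(-1)=0$ and $R(t)\le\pi^2t^4$, this yields $\mathbb ED\le CN^2/d^2$.

For odd $N$, add a uniform random point to the competitor with $N-1$ points. Since
$$\pi^2/3=\int f\,d\omega=a_0+a_2/d+O(d^{-2}),\tag{15}$$
the expected change of $D$ is $O(1+N/d^2)=O(N^2/d^2)$.

**Pairing.** Let $X$ be a minimizer and choose $\mathcal M$ as in A.5. Let $Q$ be the sum of $t_{ij}^4$ over the pairs $i\ne j$ that are not opposite. By (14) and Lemma 2,
$$Q\le CD(X),\qquad\sum_{\mathcal M}\|x_i+x_j\|^2=2\sum_{\mathcal M}(1+t_{ij})\le CD(X).$$
By Lemma 4, at most $16Q$ opposite pairs lie outside $\mathcal M$. Since $\Lambda(1)=T_2$ and $|\Lambda(t)|\le T_2t^4$,
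$$D(X)\ge\mathcal E_\Lambda(X)\ge T_2\,(N-|\mathcal M|-17Q).$$
As $T_2>0.029$, we get $N-|\mathcal M|\le CN^2/d^2$.

**The minimal value.** By (15) and the bounds on $D$, we have $8\pi^2N\min\mathcal L=R(1)+O(N/d^2)$. Moreover,
$$R(1)=R(1)+R(-1)=\pi^2-2a_0-2a_2,$$
which tends to $\pi^2/3-1$ as $d\to\infty$. ∎

### A.7 Proof of Proposition 3

Take $q=t$ for the octahedron ($m=1$) and $q=t^2-\frac15$ for the icosahedron ($m=2$). Both sets are $(2m+1)$-designs. Write $f=H+q^2K$ as in (7), so that $H$ interpolates $f$ and $f'$ at the roots of $q$. We evaluate $H$ with the elementary formula of Proposition 1.

- For $q=t$, $H(-1)=\pi^2/4+\log^22-\pi<-0.19$.
- For $q=t^2-\frac15$, the coefficients of $1,t,t^2,t^3$ in $H$ are $2.9344$, $3.1294$, $0.8200$ and $0.6384$, each to within $10^{-4}$. So $H(-1)<-0.01$.

Since $f(-1)=0$, we have $K(-1)>0$ in both cases. By Lemma 3, $\tilde H=H+K(-1)q^2$ is p.d., and it has degree $2m$. By (8),
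$$f-\tilde H=q^2\,\big(K-K(-1)\big)\ge0,$$
with equality only at $-1$ and the roots of $q$.

The argument of (9), with $\tilde H$ in place of $H$ and no $\Lambda$ term, proves optimality. It also shows that any minimizer consists of distinct points with inner products in $\{0,-1\}$, respectively $\{\pm1/\sqrt5,-1\}$. The first case gives the octahedron. In the second, the twelve points lie on at least six equiangular lines of $\mathbb R^3$. Such lines are necessarily the six diagonals of an icosahedron.

For $N=4$, the interaction of one point with the others is $3f(-\frac13)=5.882\ldots$ for the tetrahedron and $2f(0)=5.895\ldots$ for the square. ∎
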